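# Tight Bounds on Data-Independent Fairness Certification for FairDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** FairDP (Tran et al.) clips the last layer of a privately trained classifier and turns the noise of the final step into a group fairness certificate that depends only on the hyper-parameters. This paper determines how far such a certificate can be tightened when fairness is averaged over all the training noise. We assume a constant learning rate, fixed batch sizes, and a last layer initialized at zero. Let $b$ be the largest gradient step and $R$ the weight clipping radius, both in units of the noise standard deviation. For a last layer of width $r$ trained for $T$ steps, the best valid certificate is
$$\operatorname{erf}\Big(\Theta\big(b\sqrt{\min\{T,\ 1+R^2/r,\ 1+R/b\}}\big)\Big),$$
whereas the final step alone gives $\operatorname{erf}((R+b)/\sqrt2)$. The upper bound covers arbitrary feature extractors trained jointly with the last layer, and a dataset with two distinct inputs matches it. For fixed extractors, we find the best certificate up to an additive $O(r^{-1/5})$. We also show that any setting that learns a halfspace to accuracy $1/2+\alpha$ on fixed, spherically symmetric embeddings has no valid certificate below $1-2e^{-\Omega(\alpha^2r)}$.

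## I. Introduction

Classifiers that make decisions about people are often required both to protect their training data and to treat protected groups alike. Differentially private (DP) training [2] meets the first requirement by adding noise to clipped gradients. That noise also randomizes the model's decisions, so it may help with the second.

Tran et al. [1] build FairDP on this idea. They clip the weights of the last linear layer, which we call the *head*. The noise of the final step then keeps every input's acceptance probability away from 0 and 1. This bounds the gap between any two groups, whatever the data and the architecture.

Their argument uses one step of noise out of $T$. It allows the previous head to have maximal norm and to point exactly along the embedding of the test input. It is not evident whether training can produce this situation. Earlier noise pushes the head in random directions, but the feature extractor is unclipped, has unlimited memory, and may learn to turn the embedding toward the head. This leaves the question: *what is the smallest certificate that any analysis of FairDP could establish?*

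**Contributions.** Under the assumptions of Section II, the paper gives three results.

First, Theorem 5 determines the best certificate for all parameter values, up to absolute constants inside the error function. Only the last
$$n=\min\{T,\ 1+R^2/r,\ 1+R/b\}$$
steps matter, and the certificate is $\operatorname{erf}(\Theta(b\sqrt n))$. The improvement over [1] can be unbounded. When $R=\sqrt r$ and $r$ grows, the one-step certificate tends to 1, while the best certificate is $O(b)$.

Second, Theorem 6 gives the exact constant for wide heads on fixed extractors. A linear loss is asymptotically the worst case.

Third, the lower bounds show what no analysis can achieve. The certificate is never below $\operatorname{erf}(b/\sqrt2)$, however tightly the head is clipped. It is exponentially close to 1 whenever the head learns a halfspace with constant advantage on fixed, spherically symmetric embeddings (Theorem 7).

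## II. Background

**Model and Training.** An extractor $v_\phi$ maps an input $x$ to an embedding in $\mathbb R^r$, assumed nonzero. The prediction is $\hat y=1$ if $\langle w,v_\phi(x)\rangle\ge0$, and $\hat y=0$ otherwise. There are $K\ge2$ protected groups.

Each step of FairDP clips $w$ to norm $M$. It then takes one DPSGD step per group, with learning rate $\eta$, gradient norm bound $C$, noise multiplier $\sigma$ and batch size $m_k$, and averages the $K$ results. The averaged gradient step has norm at most $\eta C$. The averaged noise has standard deviation $\sigma_0=\frac{\eta\sigma C}{K}(\sum_k m_k^{-2})^{1/2}$ in each coordinate.

We assume throughout that $\eta$ and the $m_k$ are fixed and that the head starts at zero. Put
$$b=\frac{\eta C}{\sigma_0},\qquad R=\frac M{\sigma_0},\qquad n=\min\Big\{T,\ 1+\frac{R^2}r,\ 1+\frac Rb\Big\},\qquad \Gamma=b\sqrt n .$$
For equal batch sizes $m$, we have $b=m\sqrt K/\sigma$.

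Divide all parameters by $\sigma_0$, and condition on the batches and the initial extractor. Training becomes
$$\phi_t=\phi_{t-1}+g_t+Y_t,\qquad w_t=\Pi w_{t-1}+u_t+Z_t,\qquad w_0=0. \tag{1}$$
Here $\Pi w=\rho(w)w$ with $\rho(w)=\min\{1,R/\|w\|\}$, and the $Y_t,Z_t$ are independent standard Gaussian vectors. The *drift* $(g_t,u_t)$ is a function of the history $\mathcal H_{t-1}$ and has norm at most $b$. We call any process of this form *admissible*.

**Group Fairness and Certificates.** As in [1], the fairness gap of a mechanism is
$$\mathcal F=\max_{k,k'}\big[\Pr(\hat y=1\mid a=k,\mathcal E)-\Pr(\hat y=1\mid a=k',\mathcal E)\big],$$
where $a$ is the group. Conditioning on nothing, on $y=1$, or on each value of the label $y$ gives demographic parity, equal opportunity, or equalized odds. Probabilities are over a fresh test point and all the randomness of training.

**Definition 1.** *For given hyper-parameters, the optimal certificate $\tau^*$ is the supremum of $\mathcal F$ over all extractors, losses, training sets and populations. We write $\tau^*_{\rm fix}$ for the supremum over fixed extractors, meaning those that do not depend on $\phi$.*

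A data-independent certificate $\tau$ is valid exactly when $\tau\ge\tau^*$. The argument of [1, Theorem 2] gives
$$\tau^*\le\operatorname{erf}\big((R+b)/\sqrt2\big). \tag{2}$$
The printed statement has $b/K$ in place of $b$, because its proof bounds an average of $K$ terms of size $C$ by $C/K$. Lemma 4 shows that $b$ is needed. FairDP also has a Monte Carlo step intended to approximate the Gaussian acceptance probability. We study that probability itself, so our last step is the same as the others.

**Change of Measure.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Consider two processes with the same start, in which each state is a function of the history plus standard Gaussian noise. Suppose these functions agree except at $j$ specified steps, where they differ by at most $\beta$ in norm. Then the laws $P,Q$ of the trajectories satisfy, for every event $E$,
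$$P(E)\ge\Phi\big(\Phi^{-1}(Q(E))-\beta\sqrt j\big), \tag{3}$$
$$\mathbb E_Q\big[(dP/dQ)^2\big]\le e^{\beta^2j}. \tag{4}$$
Inequality (3) is the adaptive composition theorem for Gaussian DP [8]. Inequality (4) follows by integrating the Gaussian likelihood ratio one step at a time.

The symbols $c,c_1,c_2,\dots$ denote positive absolute constants, and $\lesssim$, $\asymp$ and $O(\cdot)$ hide only such constants.

## III. Related Works

Jagielski et al. [4] and Xue and Yu [5] enforce fairness constraints during private learning. Mangold et al. [6] and Emelianov and Perrot [7] bound how much privacy noise changes the fairness of a model. Jin et al. [3] certify fairness by smoothing the parameters with Gaussian noise. FairDP [1] obtains the smoothing from the privacy noise, and (2) is the best data-independent certificate for it that we know of.

The closest techniques come from privacy amplification by iteration [9]–[11]. The coupling at the start of Lemma 3 is taken from that work, and Altschuler and Talwar [10] also use linear losses for lower bounds. For arbitrary losses on a bounded domain, Asoodeh and Diaz [12] use a one-step contraction coefficient whose total variation version is the right side of (2). In certified unlearning, Koloskova et al. [13] obtain the scale $\sqrt{bR}$, as well as better bounds under explicit weight decay. The terms $T$ and $1+R/b$ in our upper bound follow from these known arguments. Identity (6) resembles the equivalence between weight decay and growing learning rates of Li and Arora [14].

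Those amplification bounds do not improve with the dimension, and they constrain or regularize the whole parameter vector. The new parts here are the term $1+R^2/r$, its validity next to an unconstrained extractor, the matching lower bound, and the exact constant.

## IV. Optimal Fairness Certification

The argument has three components. **(1)** Noise in $r$ directions inflates the head, so clipping shrinks its past at a steady rate. **(2)** The extractor learns about the head's noise too slowly to compensate. **(3)** A constant gradient attains the resulting bound.

### A. Weight Clipping as Weight Decay

For $s\le t$, let $\pi_{s,t}=\prod_{j=s}^{t-1}\rho(w_j)$. Then
$$w_t=\sum_{j=1}^t\pi_{j,t}(u_j+Z_j). \tag{5}$$
These weights depend on the future. To obtain predictable weights, fix $s$ and put $\lambda_t=1/\pi_{s+1,t}$ for $t>s$. Then $\lambda_{s+1}=1$ and
$$X_t:=\lambda_tw_t=\Pi w_s+\sum_{j=s+1}^t\lambda_j(u_j+Z_j),\qquad \lambda_{t+1}=\max\{\lambda_t,\|X_t\|/R\}. \tag{6}$$
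We call this *unfolding from $s$*.

Let $U_t=\sum_{j=s+1}^t\min\{\lambda_j,2\}Z_j$. Its increments are conditionally Gaussian with standard deviation in $[1,2]$. Hence, given $\mathcal H_s$, for a fixed unit vector $\xi$ and $j\ge1$,
$$\mathbb E\langle U_{s+j},\xi\rangle^2\ge j,\quad \mathbb E\langle U_{s+j},\xi\rangle^4\le256j^2,\quad \Pr\Big(\max_{t\le s+j}\langle U_t,\xi\rangle\ge z\Big)\le e^{-z^2/(8j)}. \tag{7}$$

We also need concentration of the norm. Fix $x_0$, and let $0\le\mu_j\le\bar\mu_j$ with $\mu_j$ predictable and $\bar\mu_j$ deterministic. Put $A_t=\|x_0\|^2/r+\sum_{j\le t}\bar\mu_j^2$. Then
$$D_t=\Big\|x_0+\sum_{j\le t}\mu_jZ_j\Big\|^2-\|x_0\|^2-r\sum_{j\le t}\mu_j^2\quad\text{is a martingale with}\quad\mathbb ED_t^2\le2rA_t^2. \tag{8}$$
Indeed, its $j$th increment has variance at most $4r\bar\mu_j^2A_{j-1}+2r\bar\mu_j^4=2r(A_j^2-A_{j-1}^2)$.

Define
$$h=\lceil144R^2/r\rceil,\qquad l=\max\{1,\lfloor(n-1)/2560\rfloor\},\qquad\kappa=0.999 .$$
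Note that $h\le144(1+R^2/r)$, $l\le n$ and $l\asymp n$.

**Lemma 1.** *Consider an admissible process.*

*(a) If $b^2h\le r/64$, then $\mathbb E[\pi_{s,t}\mid\mathcal H_s]\le\kappa^{(t-s)/h-1}$. A head with zero drift satisfies this bound from any starting point.*

*(b) Unfolding from $s=T-l$, we have $\Pr(\lambda_T>2)\le\min\{e^{-10r},e^{-b^2l}\}$.*

*Proof.* (a) Unfold from $s$ and condition on $\mathcal H_s$. If $\lambda_{s+h+1}\le2$, then $\|X_{s+h}\|\le2R$, and (6) gives
$$\|U_{s+h}\|\le3R+2bh\le\tfrac12\sqrt{hr}.$$
By (7), $\mathbb E\|U_{s+h}\|^2\ge hr$ and $\mathbb E\|U_{s+h}\|^4\le256h^2r^2$. The Paley–Zygmund inequality shows that $\|U_{s+h}\|^2>hr/4$ with probability at least $1/500$. Therefore $\prod_{j=s+1}^{s+h}\rho(w_j)=1/\lambda_{s+h+1}$ has conditional mean at most $\kappa$. The product $\pi_{s,t}$ contains at least $(t-s)/h-1$ consecutive such blocks. For zero drift, take $b=0$.

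(b) If $l=1$, then $\lambda_T=1$. Otherwise $lr\le R^2/2560$ and $lb\le R/2560$. If $\max_{t\le T}\|U_t\|\le R/2$, induction in (6) gives $\lambda_t\le2$ and $\|X_t\|\le R+2bl+R/2\le2R$ throughout. Applying (7) on a $1/2$-net of the sphere with at most $5^r$ points gives
$$\Pr(\lambda_T>2)\le5^re^{-R^2/(128l)}\le e^{-R^2/(256l)}.$$
Finally, $R^2/(256l)\ge\max\{10r,b^2l\}$. ∎

### B. Limiting the Feature Extractor

The next lemma bounds how well an embedding can align with the head. The extractor receives information about the head only through its own clipped, noisy gradients. Its knowledge of an old noise vector therefore grows slowly, while the weight of that vector in (5) decays geometrically.

**Lemma 2.** *Consider an admissible process and a time $t\ge1$. Put $h'=\min\{h,t\}$ and suppose $b^2h'\le r/64$. Let the unit vector $\xi$ be a function of $\phi_0,\dots,\phi_t$ and of randomness independent of $\mathcal H_t$. Then*
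$$\|\langle w_t,\xi\rangle\|_{L^2}\lesssim\sqrt{h'}+bh'.$$

*Proof.* For $i\ge0$ with $t_i=t-ih'\ge1$, define
$$I_i=\{j\ge1:t_i-h'<j\le t_i\},\qquad S_i=\max_{j\in I_i}\Big|\sum_{j'=j}^{t_i}\langle Z_{j'},\xi\rangle\Big|.$$
The weights $\pi_{j,t}$ are nondecreasing in $j$. Summation by parts within each block of (5) gives
$$|\langle w_t,\xi\rangle|\le\sum_i\pi_{t_i,t}\,(bh'+S_i). \tag{9}$$

Regard $Z_j=w_j-\Pi w_{j-1}-u_j$ as a function of the trajectory. Let $P$ be the law of the process up to time $t$. Let $Q$ be the law obtained by setting $g_j=0$ for $j\ge\min I_i$ and leaving the functions $u_j$ unchanged.

Under $Q$, the vector $\xi$ depends only on the history before $I_i$, the later $Y_j$, and the extra randomness. It is therefore independent of $(Z_j)_{j\in I_i}$, and Lévy's maximal inequality gives $Q(S_i>z\sqrt{h'})\le2e^{-z^2/2}$. The two processes differ at no more than $(i+1)h'$ steps. By (4) and Cauchy–Schwarz,
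$$P(S_i>z\sqrt{h'})\le\sqrt2\exp\big(b^2(i+1)h'/2-z^2/4\big).$$
Hence $\|S_i\|_{L^4}\lesssim\sqrt{h'}+bh'\sqrt{i+1}$ under $P$.

If $t\le h$, there is only one block and the proof is complete. Otherwise, Lemma 1(a) and $\pi_{t_i,t}\le1$ give $\|\pi_{t_i,t}\|_{L^4}\le\kappa^{(i-1)/4}$. Apply Hölder's inequality to each term of (9) and sum. ∎

For a unit vector $\xi$, let $H_j(w,\xi)=\Pr(\langle x_j,\xi\rangle<0)$, where $x_i=\Pi x_{i-1}+Z_i$ is the drift-free head started at $x_0=w$.

**Lemma 3.** *Put $\Delta=|\langle\Pi w,\xi\rangle|\le\min\{R,|\langle w,\xi\rangle|\}$. For integers $i,j\ge1$,*
$$H_j(w,\xi)\ge\Phi(-\Delta/\sqrt j),\qquad \big|H_{ih}(w,\xi)-\tfrac12\big|\lesssim\kappa^i\Delta/\sqrt h .$$

*Proof.* Take two starting points at distance $d$, and run both chains with the same noise. At each step, after clipping, move the second chain toward the first by $d/j$, or until they meet. Since $\Pi$ is nonexpansive, the chains coincide after $j$ steps. The added drift is a function of the second chain's history, because the past noise can be recovered from that history. So the two drift-free laws at time $j$ satisfy (3), in both directions, with $\beta\sqrt j=d/\sqrt j$. In particular, their total variation distance is at most $d/\sqrt j$.

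Let $w'$ be the orthogonal projection of $\Pi w$ onto $\xi^\perp$. Reflection symmetry gives $H_j(w',\xi)=1/2$. Comparing the starting points $\Pi w$ and $w'$ proves the first claim.

For the second claim, observe that
$$\|\Pi x-\Pi x'\|^2-\rho(x)\rho(x')\|x-x'\|^2=\big(\rho(x)-\rho(x')\big)\big(\rho(x)\|x\|^2-\rho(x')\|x'\|^2\big)\le0 .$$
Run drift-free chains from $\Pi w$ and $w'$ with the same noise for $(i-1)h$ steps. By this inequality, Cauchy–Schwarz and Lemma 1(a), their expected distance is at most $\kappa^{i-2}\Delta$. Apply the total variation bound to the remaining $h$ steps. ∎

### C. A Worst-Case Dataset

Fix $0<\beta\le b$, and let $e_1$ be the first basis vector. Members of group 1 have embedding $(C\beta/b)e_1$ and label 1. Everyone else has the opposite embedding and label 0. The loss of a score $z$ is $CM-(2y-1)z$, which is nonnegative on the scores that occur in training.

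All examples have the same gradient, and (1) has $u_t=\beta e_1$ at every step. Writing $w_{t,1}=\langle w_t,e_1\rangle$ and $p=\Pr(w_{T,1}<0)$, we obtain
$$\tau^*_{\rm fix}\ge1-2p. \tag{10}$$
For equal opportunity and equalized odds, give the population an arbitrarily small fraction of flipped labels, none of which occurs in the training set. The gap is unchanged.

**Lemma 4.** *For this dataset, both $x=w_t$ and $x=\Pi w_t$ satisfy*
$$\Pr\big(x_1<0\ \big|\ |x_1|,x_2,\dots,x_r\big)\le\big(1+e^{2\beta|x_1|}\big)^{-1}. \tag{11}$$
*Moreover, $p\le\Phi(-\beta)$.*

*Proof.* The point $w_0=0$ satisfies (11). Clipping preserves (11), since it keeps the sign of $x_1$, does not increase $|x_1|$, and scales by a factor that does not depend on that sign.

For the update, condition on the unsigned version of $x=\Pi w_{t-1}$. Let $d=|x_1|$, and let $q_+\ge e^{2\beta d}q_-$ be the probabilities of the two signs, taken equal if $d=0$. The new first coordinate is conditionally independent of the others. Its density is
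$$f(z)=e^{\beta z-\beta^2/2}\big[q_+e^{-\beta d}\varphi(z-d)+q_-e^{\beta d}\varphi(z+d)\big].$$
For $z>0$, the bracket is at least as large at $z$ as at $-z$. Thus $f(z)\ge e^{2\beta z}f(-z)$, which proves (11) for $w_t$.

The conditional probability of a negative new coordinate is $q_+\Phi(-\beta-d)+q_-\Phi(-\beta+d)$. It is largest when $q_+=e^{2\beta d}q_-$. With $G$ standard normal, it is therefore at most
$$\frac{e^{-\beta^2/2}\,\mathbb Ee^{-\beta|d+G|}}{2\cosh(\beta d)}\le\tfrac12e^{-\beta^2/2}\,\mathbb Ee^{-\beta|G|}=\Phi(-\beta),$$
because $|d+G|$ stochastically dominates $|G|$. ∎

### D. Matching Upper and Lower Bounds

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that, in the setting of Section II, for all $b,R>0$ and all integers $r,T\ge1$,*
$$\max\big\{\operatorname{erf}(b/\sqrt2),\ \operatorname{erf}(c_1\Gamma)\big\}\ \le\ \tau^*_{\rm fix}\ \le\ \tau^*\ \le\ \operatorname{erf}(c_2\Gamma).$$

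*Proof.* **Upper bound.** Fix a test input, and let $\xi$ be its normalized embedding under $\phi_T$. Let $P$ be the law of (1), and let $E=\{\langle w_T,\xi\rangle<0\}$. It suffices to prove $P(E)\ge\Phi(-c\Gamma)$. Applying this to both $\xi$ and $-\xi$ places every input's acceptance probability in $[\Phi(-c\Gamma),\Phi(c\Gamma)]$, an interval of length $\operatorname{erf}(c\Gamma/\sqrt2)$.

Let $Q_s$ be the law with all drift set to zero after time $s$. Under $Q_s$, the extractor and the head evolve independently given $\mathcal H_s$. Hence
$$Q_s(E\mid\mathcal H_s,\xi)=H_{T-s}(w_s,\xi). \tag{12}$$

Since $Q_0(E)=1/2$, inequality (3) gives
$$P(E)\ge\Phi(-b\sqrt T). \tag{13}$$
Next let $j=\lceil R/b\rceil\le 1+R/b$. If $j\le T$, Lemma 3 gives $Q_{T-j}(E)\ge\Phi(-R/\sqrt j)$, and (3) yields
$$P(E)\ge\Phi(-2b\sqrt j). \tag{14}$$
If $j>T$, then (14) follows from (13).

It remains to prove $P(E)\ge\Phi(-c\gamma)$ for $\gamma=b\sqrt h$. If $T\le h$, use (13). If $b^2h>r/64$, then $h^2\ge144R^2h/r>(R/b)^2$, so $j\le h$ and (14) applies. We may thus assume $T>h$ and $b^2h\le r/64$.

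*Small $\gamma$.* Suppose $\gamma\le1$, and put $s_i=\max\{T-ih,0\}$. The laws $Q_{s_i}$ lead from $Q_T=P$ to $Q_0$. When $s_i>0$, the density $J_i=dQ_{s_i}/dQ_{s_{i+1}}$ is $\mathcal H_{s_i}$-measurable. By (4), its variance is at most $e^{\gamma^2}-1\le2\gamma^2$. Conditioning as in (12) gives
$$Q_{s_i}(E)-Q_{s_{i+1}}(E)=\mathbb E_{Q_{s_{i+1}}}\Big[(J_i-1)\big(H_{ih}(w_{s_i},\xi)-\tfrac12\big)\Big].$$
Under $Q_{s_{i+1}}$, the vector $\xi$ is a function of $\phi_{s_i}$ and independent noise. Lemmas 2 and 3 therefore bound the $L^2$ norm of the second factor by $O(\kappa^i)$. For $i=0$ this bound is trivial. Cauchy–Schwarz and summation over $i$ give $|P(E)-1/2|\le c_3\gamma$.

Since $\Phi(-z)\le1/2-z/4$ on $[0,1]$, we obtain $P(E)\ge\Phi(-4c_3\gamma)$ whenever $\gamma\le\gamma_0:=\min\{1,1/(4c_3)\}$.

*Large $\gamma$.* Suppose $\gamma>\gamma_0$. Under $Q_{T-h}$, Lemma 2 gives $|\langle w_{T-h},\xi\rangle|\le c_4\sqrt h(1+\gamma)$ with probability at least $1/2$. By (12) and Lemma 3,
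$$Q_{T-h}(E)\ge\tfrac12\Phi\big(-c_4(1+\gamma)\big)\ge\Phi\big(-c_4(1+\gamma)-1\big).$$
Now (3) gives $P(E)\ge\Phi(-(c_4+1)(1+\gamma))\ge\Phi(-c\gamma)$.

**Lower bound.** Use the dataset of Section IV-C. With $\beta=b$, Lemma 4 and (10) give the term $\operatorname{erf}(b/\sqrt2)$.

For the other term, unfold from $s=T-l$ and now put $\gamma=b\sqrt l\asymp\Gamma$. On the event $\lambda_T\le2$,
$$\lambda_Tw_{T,1}=(\Pi w_s)_1+U_{T,1}+\beta\sum_{j=s+1}^T\lambda_j,\qquad l\le\sum_{j=s+1}^T\lambda_j\le2l. \tag{15}$$
First take $\beta=b$. By Lemma 1(b), (11) and (7),
$$p\le\Pr(\lambda_T>2)+\Pr\big((\Pi w_s)_1\le-bl/2\big)+\Pr(U_{T,1}\le-bl/2)\le3e^{-\gamma^2/32}.$$
This is at most $\Phi(-\gamma/8)$ once $\gamma$ exceeds an absolute constant $\gamma_1$. By (10), the claim holds in that range.

For $\gamma\le\gamma_1$, take $\beta=\min\{b,1/(8\sqrt l)\}$ and put $B=(\Pi w_s)_1+U_{T,1}$. Given $\mathcal H_s$, (7) yields
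$$\mathbb EB^2\ge(\Pi w_s)_1^2+l,\qquad \mathbb EB^4\le2048(\mathbb EB^2)^2 .$$
By Paley–Zygmund, $|B|\ge\sqrt l/2$ with probability at least $1/4000$. The drift term in (15) is at most $\sqrt l/4$, and $\Pr(\lambda_T>2)\le e^{-10}<1/8000$. So $|w_{T,1}|\ge\sqrt l/8$ with probability at least $1/8000$. By (11),
$$1-2p\ \ge\ \mathbb E\tanh(\beta|w_{T,1}|)\ \gtrsim\ \beta\sqrt l\ \gtrsim\ \gamma .$$
Since $\operatorname{erf}(z)\le2z/\sqrt\pi$, the lower bound follows. ∎

***Remark 1.*** *The floor $\operatorname{erf}(b/\sqrt2)$ does not depend on $M$, $\eta$, $C$, $T$ or the width. With equal batches, a certificate of $1/2$ requires $m\sqrt K\le0.68\,\sigma$. For $K=2$, $m=32$ and $\sigma=10$, every valid certificate exceeds $0.99999$.*

### E. The Exact Certificate for Fixed Extractors

When the head is wide, the random weights in (6) are nearly deterministic. Put $\nu=R^2/r$ and define
$$\omega_t=\max\Big\{1,\ \Big(\frac1\nu\sum_{j<t}\omega_j^2\Big)^{1/2}\Big\},\qquad\Lambda=b\,\frac{\sum_{t=1}^T\omega_t}{\big(\sum_{t=1}^T\omega_t^2\big)^{1/2}} .$$

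**Theorem 6.** *In the setting of Section II, uniformly in $b$, $R$ and $T$,*
$$\tau^*_{\rm fix}=\operatorname{erf}(\Lambda/\sqrt2)+O(r^{-1/5}).$$
*The dataset of Section IV-C attains this value up to the same error. If $T\ge2(1+\nu)\ln r$, then $\Lambda$ may be replaced by $b\big(\sqrt\nu+\sqrt{1+\nu}\big)$.*

The proof is in the Appendix. For example, let $b=0.1$, $R=\sqrt r$ and $T\ge4\ln r$. As $r$ grows, the bound (2) tends to 1, while $\tau^*_{\rm fix}$ tends to about $0.19$.

## V. Utility Bound under Certification

A small $\Gamma$ is necessary for a useful certificate. It also keeps the head nearly orthogonal to every fixed direction, which limits what the head can learn.

**Theorem 7.** *In the setting of Section II, let the extractor be fixed. Suppose the test embedding $v$ is spherically symmetric and has label $\mathbf 1\{\langle v,\xi\rangle\ge0\}$ for a fixed unit vector $\xi$. If some loss and training set give expected accuracy at least $1/2+\alpha$, with $\alpha>0$, then at the same hyper-parameters*
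$$\tau^*\ge\tau^*_{\rm fix}\ge1-2e^{-c\alpha^2r}.$$

*Proof.* Let $\vartheta$ be the angle between $w_T$ and $\xi$. The accuracy is $1-\vartheta/\pi\le\frac12+\frac12|\cos\vartheta|$. We claim that
$$\mathbb E|\cos\vartheta|\lesssim(1+\Gamma)/\sqrt r. \tag{16}$$
We may assume $\Gamma^2\le r/10^4$, since (16) is trivial otherwise. Then $n=\min\{T,1+R^2/r\}$, because otherwise $bR>r$ and $\Gamma^2=b^2+bR>r$. Thus $\min\{h,T\}\le144n$, and Lemma 2 gives
$$\mathbb E|\langle w_T,\xi\rangle|\lesssim\sqrt n(1+\Gamma).$$

Unfold from $s=T-l$. Apply (8) with $x_0=\Pi w_s$, $\mu_j=\min\{\lambda_j,2\}$ and $\bar\mu_j=2$. Chebyshev's inequality gives $\|\Pi w_s+U_T\|^2\ge rl/2$ except with probability $128/r$. On the event $\lambda_T\le2$, the drift in (6) has norm at most $2bl\le\sqrt{rl}/4$. By Lemma 1(b), $\|w_T\|\ge\sqrt{rl}/5$ except with probability $O(1/r)$. Since $l\asymp n$, this proves (16).

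It follows that $\alpha^2r\lesssim1+\Gamma^2$. Now apply Theorem 5, taking $c_1^2\le\ln2$, together with $\operatorname{erf}(z)\ge1-e^{-z^2}$. ∎

***Remark 2.*** *This cost comes from using the training noise as the source of the certificate. If the decision of any classifier is replaced by a fair coin with probability $1-\tau$, the result has certificate $\tau$ and keeps a fraction $\tau$ of the advantage over guessing, in every dimension.*

## VI. Discussion

Our upper bounds concern the mechanism, averaged over all its noise. The bound (2) also holds conditionally on the first $T-1$ steps, and our improvement does not. The lower bounds apply to both notions, since a conditional certificate implies an averaged one. Neither notion certifies a single released head: on the dataset of Section IV-C, the released head almost surely has gap 1.

The results do not constrain data-dependent certificates such as [1, Proposition 3]. They also do not cover varying learning rates, random batch sizes, or adaptive optimizers. The constants in Theorem 5 are not optimized, and we leave open whether a trained extractor can exceed the value in Theorem 6.

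## VII. Conclusion

For a constant learning rate, fixed batch sizes and a head initialized at zero, this paper determines the best data-independent fairness certificate of FairDP, up to constants inside the error function. For wide heads on fixed extractors, the value is asymptotically exact. The noise of earlier steps can tighten the original certificate by an unbounded factor, for every architecture. A dataset with two distinct inputs shows that no analysis can go further, apart from those constants.

## Appendix: Proof of Theorem 6

We may assume that $r$ is large. Put $L=\ln r$, $\varepsilon=r^{-1/3}$ and $n'=\min\{T,1+\nu\}$.

The $\omega_t$ are nondecreasing, and $\sum_{t\le T}\omega_t^2/\omega_T^2=1+\min\{\sum_{t<T}\omega_t^2,\nu\}\ge n'$. Hence $\Lambda\ge b\sqrt{n'}$. It suffices to treat the case $b\sqrt{n'}\le L$. For larger $b$, we have $\operatorname{erf}(\Lambda/\sqrt2)=1-O(1/r)$, and the treated case shows that the dataset with $\beta=L/\sqrt{n'}$ has gap $1-O(r^{-1/5})$.

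Let $q=\min\{T,\lceil2(1+\nu)L\rceil\}$, so that $b\sqrt q\lesssim L^{3/2}$. Unfold from $s=T-q$, condition on $\mathcal H_s$, and renumber the remaining steps $1,\dots,q$. Put $x_0=\Pi w_s$ and $\bar V_0=\|x_0\|^2/r\le\nu$. Define the deterministic sequences
$$\bar\lambda_t^2=\max\{1,\bar V_{t-1}/\nu\},\qquad\bar V_t=\bar V_{t-1}+\bar\lambda_t^2,\qquad W_t=\max\{\nu,\bar V_t\}=\nu\bar\lambda_{t+1}^2 .$$

**Step 1: the norm concentrates.** Let
$$\mu_t=\min\{\lambda_t,2\bar\lambda_t\},\qquad V_t=\bar V_0+\sum_{j\le t}\mu_j^2,\qquad\tilde X_t=x_0+\sum_{j\le t}\mu_j(u_j+Z_j).$$
The martingale in (8) satisfies $\mathbb ED_t^2\le32rW_t^2$. Split $\{1,\dots,q\}$ into $O(L)$ runs of at most $\lceil\nu\rceil$ consecutive indices. Since $W_{t+1}\le(1+1/\nu)W_t$, the value of $W_t$ changes by a factor less than 3 within a run. Doob's inequality on each run gives $|D_t|\le\varepsilon rW_t$ for all $t$, except with probability $O(Lr^{-1/3})$. Call this the good event.

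The drift part of $\tilde X_t$ has norm at most $2b\sqrt{q\bar V_t}\lesssim L^{3/2}\sqrt{W_t}$. Also $V_t\le4W_t$. So on the good event,
$$\big|\|\tilde X_t\|^2/r-V_t\big|\le2\varepsilon W_t\qquad(1\le t\le q). \tag{17}$$

**Step 2: the weights concentrate.** Work on the good event and put $\delta_t=|V_t/\bar V_t-1|$. We have $\lambda_1=\bar\lambda_1=1$ and $\delta_1=0$. Suppose $\mu_j=\lambda_j$ for all $j\le t$, so that $\tilde X_j=X_j$. By (6),
$$\nu\lambda_{t+1}^2=\max\Big\{\nu,\ \max_{j\le t}\|X_j\|^2/r\Big\}.$$
As $V_j$ and $W_j$ are nondecreasing, (17) gives
$$|\lambda_{t+1}^2/\bar\lambda_{t+1}^2-1|\le\delta_t+2\varepsilon .$$
Provided the right side is at most 1, it follows that $\mu_{t+1}=\lambda_{t+1}$ and
$$\delta_{t+1}\le\delta_t+2\varepsilon\bar\lambda_{t+1}^2/\bar V_{t+1}.$$

While $\bar V_t\le\nu/2$, inequality (17) gives $\lambda_{t+1}=\bar\lambda_{t+1}=1$, so $\delta_{t+1}=0$. Afterwards, $\bar V_{t+1}/\bar\lambda_{t+1}^2=1+\min\{\bar V_t,\nu\}\ge(1+\nu)/2$. Thus $\delta_t\le4\varepsilon q/(1+\nu)\lesssim\varepsilon L$ throughout, which closes the induction. We conclude that $|\lambda_t/\bar\lambda_t-1|\le\varepsilon'$ for all $t\le q$, where $\varepsilon'=O(\varepsilon L)$.

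**Step 3: the starting point is forgotten.** Let $S=(\sum_{t\le q}\bar\lambda_t^2)^{1/2}$ and $\Lambda'=b\sum_{t\le q}\bar\lambda_t/S$. If $s=0$, then $x_0=0$ and $\Lambda'=\Lambda$.

If $s>0$, then $q\ge2(1+\nu)L$. Put $\varrho=\sqrt{\nu/(1+\nu)}$ and $t_0=\lceil\nu\rceil+1\le2(1+\nu)$. For $t\ge t_0$ we have $\bar V_{t-1}\ge\nu$, and hence $\bar\lambda_t/\bar\lambda_q=\varrho^{q-t}$. Each earlier ratio is at most $\varrho^{q-t_0}\le3/r$. Summing the geometric series gives
$$\sum_t\bar\lambda_t=\big(1+O(1/r)\big)\frac{\bar\lambda_q}{1-\varrho},\qquad S^2=\big(1+O(1/r)\big)(1+\nu)\bar\lambda_q^2 .$$
Therefore
$$\Lambda'=\big(1+O(1/r)\big)\,b\big(\sqrt\nu+\sqrt{1+\nu}\big).$$
The same computation applies to $(\omega_t)$ and $\Lambda$, for every $b$, whenever $T\ge2(1+\nu)L$. Since $z\operatorname{erf}'(z)$ is bounded, this justifies the closed form in the theorem. It also gives $|\Lambda'-\Lambda|\lesssim L/r$. Finally, $\bar\lambda_q\ge r/3$ and $\|x_0\|\le\sqrt{\nu r}$, so $\|x_0\|/S\lesssim r^{-1/2}$.

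**Step 4: the score is nearly Gaussian.** Fix a unit embedding $\xi$. Let $\hat\lambda_t$ be $\lambda_t$ truncated to the interval $[(1-\varepsilon')\bar\lambda_t,(1+\varepsilon')\bar\lambda_t]$. It is predictable and equals $\lambda_t$ on the good event. On that event, the score $\langle w_T,\xi\rangle$ has the sign of $G+B+B'$, where
$$G=\frac1S\sum_t\bar\lambda_t\langle Z_t,\xi\rangle,\qquad B=\frac1S\sum_t\bar\lambda_t\langle u_t,\xi\rangle,$$
$$B'=\frac1S\Big(\langle x_0,\xi\rangle+\sum_t(\hat\lambda_t-\bar\lambda_t)\langle u_t+Z_t,\xi\rangle\Big).$$
Here $G$ is standard normal and $|B|\le\Lambda'$, with $B=\Lambda'$ when $u_t=b\xi$ for all $t$. Orthogonality of martingale increments gives
$$\|B'\|_{L^2}\lesssim r^{-1/2}+\varepsilon'(1+b\sqrt q)\lesssim r^{-3/10}.$$
By Chebyshev's inequality, $|B'|\le r^{-1/5}$ except with probability $O(r^{-1/5})$.

Every input's acceptance probability therefore lies within $O(r^{-1/5})$ of $[\Phi(-\Lambda),\Phi(\Lambda)]$. The dataset of Section IV-C with $\beta=b$ attains both endpoints up to that error. The interval has length $\operatorname{erf}(\Lambda/\sqrt2)$, which completes the proof. ∎
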